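# Speed Limits of the Penalized Proximal Gradient Method with Stable Steps in Asynchronous Markets of Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang and Hu proved that their asynchronous penalized proximal gradient (Asyn-PPG) algorithm solves linearly coupled, strongly convex composite problems at rate $\mathcal O(1/K)$ in $K$ time slots. We ask how much can be gained by choosing who moves, how far, and under which penalty. We consider the market-clearing constraint with $N\ge3$ agents in a delay-free network. We allow every *stable* schedule, meaning that no slot can increase the penalized objective of the simplest quadratic instance.

For each $K$ we construct one instance, with $\mathcal O(NK\log K)$ goods, on which every stable schedule with nondecreasing penalties has objective error and constraint violation $\Omega(1/(K\log K))$. The schedule may be chosen with full knowledge of the instance. For penalties growing like a power of the slot index, the bound is $\Omega(1/K)$.

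We then determine the constant-factor gain. For a large fixed penalty, a random order that never picks the same agent twice in a row is $N/(N-2)$ times faster, in the worst case, than the best stable schedule with equal steps. No stable schedule has a higher worst-case initial speed. For projections onto $N$ subspaces with relaxation in $[0,2]$, the optimal worst-case contraction factor is $1-(2+o(1))\sigma/(N-2)$ as the spectral gap $\sigma$ tends to zero. The square-root acceleration known for two blocks is thus lost at three.

## I. INTRODUCTION

### A. Background and Motivation

In the Asyn-PPG algorithm of Wang and Hu [1], each agent receives the constraint violation once per slot. It then takes proximal gradient steps on its own cost plus a penalty term. There is no multiplier and no momentum. One of the two applications in [1] is an electricity market, where supply must equal demand.

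The tuning in [1] gives every agent the same total step in a slot, which cancels the effect of their different clocks. Two facts suggest that unequal steps could improve the order of the rate.

1. *Over-relaxation:* On quadratic problems, two blocks that move in turn with nearly the longest descent step need only about the square root of the usual number of iterations [4]–[6].
2. *Freedom of order:* With three or more agents, there are exponentially many orders of activation, and the order can be adapted to the instance.

We show that, for descent steps in a market of three or more agents, neither freedom improves the exponent in [1].

### B. Literature Review

Li, Fang and Lin [2] proved the $\mathcal O(1/K)$ rate for the synchronous penalty method, and $\mathcal O(1/K^2)$ with extrapolation. Ouyang and Xu [3] proved lower bounds of order $1/K^2$ for general first-order methods. A barrier near $1/K$ must therefore come from the form of the iteration.

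Acceleration by over-relaxation goes back to Young [4]. Fält and Giselsson [5] and Peng and Yin [6] optimized it for two subspaces and two blocks. For many blocks, Sun and Ye [7] bounded cyclic coordinate descent from below, and Griebel and Oswald [8] gave upper bounds for greedy and random orders. Long steps that may increase the objective accelerate the proximal gradient method to the exponent $\log_2(1+\sqrt2)$ [9]. Jeong and Hong [10] proved this rate sharp for gradient descent with predetermined steps.

Our lower bounds differ from these works in two respects. (i) They need only three blocks and cover all orders and all relaxations in $[0,2]$, whereas [7] fixes the order and the step rule. (ii) The steps may depend on the agent and on the instance, whereas [10] treats one predetermined sequence.

Several ideas are borrowed. The bottleneck argument in Section IV is in the spirit of the conductance bound for lifted Markov chains [11]. The instance in Theorem 3 realizes Haagerup's positive definite function $q^{|w|}$ [12] on a tree, much as in [13]. Non-backtracking walks [14], non-repeating Kaczmarz orders [15] and random reflections [16] are the antecedents of our upper bound.

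This paper makes three contributions.

- The rate of [1] is optimal up to a logarithm among stable schedules with nondecreasing penalties. It is optimal up to a constant for power-law penalties (Theorem 1).
- For a large fixed penalty, a stable randomized schedule gains the factor $N/(N-2)$ over equal steps on the whole composite class. Its worst-case initial speed is optimal among stable schedules (Theorem 2).
- For relaxed projections onto $N\ge3$ subspaces, we find the optimal worst-case linear rate for small gaps, including its leading constant (Theorem 3).

Sections II and III fix the notation and the model. Section IV builds the hard market, Section V states the main results, and Section VI gives two applications. Section VII concludes, and the Appendix contains the longer proofs.

## II. PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $l_2$ and $l_1$ norms, $\mathbf 1$ for the all-ones vector, and $\mathbf e_v$ for a coordinate vector. The set of agents is $\mathcal V=\{1,\dots,N\}$.

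### B. Rooted Trees

In a rooted tree, $p(v)$ is the parent of $v$. The set $T_v$ consists of $v$ and its descendants, and $n_v=|T_v|$. The root is at level $0$.

### C. Proximal Mapping

For a closed proper convex function $h$ and $\eta>0$, let
$$\operatorname{prox}^{\eta}_h(\mathbf u)=\arg\min_{\mathbf v}\Big\{h(\mathbf v)+\frac1{2\eta}\|\mathbf v-\mathbf u\|^2\Big\}.$$
We also allow $\eta=0$, for which the mapping is the identity. Zero steps do not occur in [1]. Our lower bounds cover them, and our upper bounds use them.

## III. PROBLEM FORMULATION AND NETWORK MODELING

### A. The Market Problem

Agent $i$ chooses net quantities $\mathbf x_i\in\mathbb R^M$ of $M$ goods. The problem is
$$\textbf{(P1)}\qquad \min_{\mathbf x}\ F(\mathbf x)=\sum_{i\in\mathcal V}\big(f_i(\mathbf x_i)+h_i(\mathbf x_i)\big)\quad\text{subject to}\quad \mathbf A\mathbf x:=\sum_{i\in\mathcal V}\mathbf x_i=\mathbf 0 .$$
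Up to signs, this is the balance constraint of [1] with several goods. We write $F_i=f_i+h_i$.

**Assumption 1.** We have $N\ge3$. Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $\mu>0$. Each $h_i$ is closed, proper and convex. The Lagrangian $F(\mathbf x)+\langle\boldsymbol\lambda,\mathbf A\mathbf x\rangle$ has a saddle point $(\mathbf x^*,\boldsymbol\lambda^*)$.

The penalized objective is $\Phi_\rho(\mathbf x)=F(\mathbf x)+\frac\rho2\|\mathbf A\mathbf x\|^2$. Its minimizer is $\mathbf x_\rho$.

### B. Slot-based Asynchronous Network

As in [1], each agent acts between $1$ and $H$ times per slot, at arbitrary instants. Let $\mathbf x^m$ be the state at the start of slot $m$.

**Assumption 2.** (No Delay) The state received at the start of slot $m$ is $\mathbf x^m$.

The assumptions of [1] only bound the delay from above. Any guarantee under them must therefore cover this case.

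> **Algorithm 1** (Asyn-PPG [1]). In slot $m$, a penalty $\rho_m>0$ is chosen. At each of its action instants, agent $i$ chooses $\eta\ge0$ and sets
> $$\mathbf x_i\leftarrow\operatorname{prox}^{\eta}_{h_i}\big(\mathbf x_i-\eta(\nabla f_i(\mathbf x_i)+\rho_m\mathbf A\mathbf x^m)\big).$$

### C. Stable Schedules

A *schedule* is a choice of all clocks, steps and penalties. The *effective step* of agent $i$ in slot $m$ is
$$s_{i,m}=\frac1\mu\Big(1-\prod(1-\mu\eta)\Big),$$
where the product runs over its steps in that slot. If it takes one nonzero step $\eta$, then $s_{i,m}=\eta$.

**Definition 1.** A schedule is *stable* if, for all $i$ and $m$,
$$0\le\mu s_{i,m}<2,\qquad \rho_m\sum_{j\in\mathcal V}\frac{s_{j,m}}{2-\mu s_{j,m}}\le1. \tag{1}$$

Condition (1) implies $\rho_m\sum_i s_{i,m}\le2$. If only agent $i$ moves, it reads $0\le(\mu+\rho_m)s_{i,m}\le2$, the full range of over-relaxation.

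**Proposition 1.** Let $\mathbf C_i$ have orthonormal columns. Let $f_i=\frac\mu2\|\cdot-\mathbf a_i\|^2$, and let $h_i$ be the indicator of $\mathbf a_i+\operatorname{range}\mathbf C_i$. Suppose $\mathbf x^m_i=\mathbf a_i+\mathbf C_i\mathbf z_i^m$. Then $\mathbf x^{m+1}_i=\mathbf a_i+\mathbf C_i\mathbf z_i^{m+1}$, where
$$\mathbf z_i^{m+1}=\mathbf z_i^m-s_{i,m}\big(\mu\mathbf z_i^m+\rho_m\mathbf C_i^\top\mathbf A\mathbf x^m\big). \tag{2}$$
Condition (1) implies $\Phi_{\rho_m}(\mathbf x^{m+1})\le\Phi_{\rho_m}(\mathbf x^m)$. If every $\mathbf C_i=\mathbf I$, then (1) is also necessary for this inequality to hold at all states.

*Proof:* Given in Appendix A.

**Remark 1.** Every tuning admitted by [1, Theorem 1] has increasing penalties and is stable. Indeed, $\|\mathbf A\|^2=N$, so its step condition gives $\eta\le1/(\mu+2HN\rho_m)$. Hence $\mu s_{i,m}\le1$ and $s_{i,m}\le1/(2N\rho_m)$, and the left side of the second inequality in (1) is at most $1/2$.

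## IV. A MARKET WITH BOTTLENECKS

Fix $n\ge1$. Build a rooted tree on $n$ vertices by dividing the $n-1$ non-root vertices as evenly as possible among $N-1$ possibly empty subtrees, and repeat inside each subtree. Take $N$ copies of this tree, with roots $o_1,\dots,o_N$. The $M=Nn$ vertices are the goods.

Assign each vertex to an agent. The root $o_i$ belongs to agent $i$, and a vertex and its children all belong to different agents. This is possible because no vertex has more than $N-1$ children. Define
$$\mathbf b_v=\begin{cases}\mathbf e_v,& v\text{ a root},\\ (\mathbf e_v-\mathbf e_{p(v)})/\sqrt2,&\text{otherwise.}\end{cases}$$
Let $\mathbf B_i$ have as columns the vectors $\mathbf b_v$ of the vertices of agent $i$. These columns have disjoint supports, so they are orthonormal. Put $\mathbf B=(\mathbf B_1,\dots,\mathbf B_N)$ and $\mathbf P_i=\mathbf B_i\mathbf B_i^\top$.

In words, agent $i$ can produce the good $o_i$ and can exchange certain pairs of goods one for one.

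**Lemma 1.** Let $J=1+\log_2n$ and $\Lambda_n=\min\{3n,\ \frac{Nn}{N-2}+2\log_2n\}$.

1. The matrix $\mathbf B$ is invertible. All entries of $\boldsymbol\pi=(\mathbf B\mathbf B^\top)^{-1}\mathbf 1$ lie in $[n,\Lambda_n]$, and $\mathbf B^\top\mathbf B\succeq\mathbf I/\Lambda_n$.
2. As $n\to\infty$, $\mathbf 1^\top\boldsymbol\pi\ge(1-o(1))M\Lambda_n$.
3. For all $\mathbf z$ and $i$, $\|\mathbf B_i\mathbf z_i\|_1\le2J\|\mathbf B\mathbf z\|_1$.
4. If $\omega_i\ge0$ and $\bar\omega=\sum_i\omega_i$, then for all $\mathbf y$,
$$\Big\|\mathbf y-\sum_i\omega_i\mathbf P_i(\mathbf y-\mathbf 1)\Big\|_1\le\max\{1,\bar\omega-1\}\,\|\mathbf y\|_1+\bar\omega. \tag{3}$$

*Proof:* Given in Appendix B.

The reason for (3) is that a fully over-relaxed exchange only swaps the shortages of two goods. With $\bar\omega\le2$, clearing a unit shortage of every good therefore takes at least $M/2$ slots. Yet the smallest eigenvalue of $\mathbf B^\top\mathbf B$ is of order $1/n$. With two agents the tree would be a path, whose smallest eigenvalue is of order $1/n^2$.

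## V. MAIN RESULT

Assumptions 1 and 2 hold in both theorems of this section.

### A. Nondecreasing Penalties

**Theorem 1.** Let $K\ge1$ and $n=2^{18}K\lceil\log_2(2K)\rceil$. There is an instance of (P1) with $M=Nn$, $L=\mu$, a unique multiplier $\boldsymbol\lambda^*\ne\mathbf 0$, and an initial state with $\mu\|\mathbf x^1-\mathbf x^*\|\le\|\boldsymbol\lambda^*\|$, that has the following property. For every stable schedule with $\rho_1\le\dots\le\rho_K$, every convex combination $\mathbf x$ of $\mathbf x^1,\dots,\mathbf x^{K+1}$ satisfies
$$|F(\mathbf x)-F(\mathbf x^*)|\ge\frac{\|\boldsymbol\lambda^*\|^2}{36\mu n},\qquad \|\mathbf A\mathbf x\|\ge\frac{\|\boldsymbol\lambda^*\|}{4\mu n}. \tag{4}$$
Suppose the penalties also satisfy $c_1m^p\le\rho_m\le c_2m^p$ for fixed $c_1,c_2>0$ and $p\ge0$. Then the same statement holds with some $n\le CK$, where $C$ depends only on $c_1,c_2,p,\mu$.

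*Proof:* Given in Appendix C.

**Remark 2.** One instance serves for all the schedules in question, so greedy, randomized and offline-optimized choices are covered. For a fixed tuning, with agents at rest before slot 1, the bounds of [1, Theorem 2] on these instances are $\mathcal O(\|\boldsymbol\lambda^*\|^2/K)$ and $\mathcal O(\|\boldsymbol\lambda^*\|/K)$. Their dependence on $K$ matches (4) up to $\log K$, and exactly for power-law penalties.

**Remark 3.** Stability cannot be dropped. The long steps of [9] reduce the distance to $\mathbf x_\rho$ by a constant factor in $\mathcal O(((L+N\rho)/\mu)^{0.79})$ iterations. Since $\|\mathbf A\mathbf x_\rho\|\le2\|\boldsymbol\lambda^*\|/\rho$, the choice $\rho=\mu K^{1.25}$ gives a violation of order $K^{-1.25}$.

### B. Fixed Penalty

The following schedule gains a constant factor over equal steps. It works for all clocks, and no agent needs to know its number of updates.

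> **Algorithm 2** (Non-repeating order). Fix $\rho$, $\eta$ and any $i_0\in\mathcal V$. In slot $m$, draw $i_m$ uniformly from $\mathcal V\setminus\{i_{m-1}\}$. Run Algorithm 1 with $\rho_m=\rho$, with step $\eta$ at the first action of agent $i_m$, and with all other steps zero.

We first analyze it with $\rho=1$. For a minimizer $\mathbf u$ of $\Phi_1$ and a state $\mathbf x$ with $F(\mathbf x)<\infty$, put $\mathbf d=\mathbf x-\mathbf u$ and define
$$X=\|\mathbf d\|^2,\qquad E=\Phi_1(\mathbf x)-\Phi_1(\mathbf u),\qquad \Gamma=E+\tfrac12\|\mathbf A\mathbf d\|^2+\tfrac\mu2X,$$
$$G_i=F_i(\mathbf x_i)-F_i(\mathbf u_i)+\langle\mathbf A\mathbf x,\mathbf d_i\rangle+\tfrac\mu2\|\mathbf d_i\|^2 .$$

**Lemma 2.** Let $\rho=1$ and $0\le\mu\le L\le1$, where $\mu=0$ is allowed. For $0<\delta<1/4$, set
$$\frac1\eta=\frac{1+L}2+\delta,\qquad c=\frac N{2\eta}-\frac{1+\mu}2,\qquad U=cX+\frac N\delta E,\qquad V(\mathbf x,i)=U+G_i .$$
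Then $c\ge(N-2)/4$ and $|V-U|\le2\sqrt\delta\,U$. If a slot of Algorithm 2 starts at $\mathbf x$ with previous agent $i$, selects $j$, and ends at $\mathbf x^+$, then
$$\mathbb E\,V(\mathbf x^+,j)\le V(\mathbf x,i)-\Gamma. \tag{5}$$

*Proof:* Given in Appendix D.

**Theorem 2.** Fix $N,\mu,L$, let $\rho_m=\rho$ for all $m$, and put
$$\tau=\frac{2\mu K}{(N-2)\rho},\qquad \mathcal D=\|\mathbf x^1-\mathbf x_\rho\|^2+\frac{12}{\sqrt{\mu\rho}}\big(\Phi_\rho(\mathbf x^1)-\Phi_\rho(\mathbf x_\rho)\big).$$
The following hold for all sufficiently large $\rho$. Each $o(1)$ tends to zero as $\rho\to\infty$, uniformly in $K$ and in the instance.

1. For every instance and every $\mathbf x^1$ with $F(\mathbf x^1)<\infty$, Algorithm 2 with $\eta=2/(\rho+L+2\sqrt{\mu\rho})$ is stable and satisfies
$$\mathbb E\|\mathbf x^{K+1}-\mathbf x_\rho\|^2\le(1+o(1))\,e^{-(2-o(1))\tau}\,\mathcal D. \tag{6}$$
2. There are an instance and an initial state, with $\mathcal D=(1+o(1))\|\mathbf x^1-\mathbf x_\rho\|^2>0$, on which every stable schedule satisfies
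$$\|\mathbf x^{K+1}-\mathbf x_\rho\|\ge\big(1-(1+o(1))\,\tau e^{(N-2)\tau}\big)\|\mathbf x^1-\mathbf x_\rho\|. \tag{7}$$
If at most one agent moves per slot, the factor $e^{(N-2)\tau}$ can be omitted.

*Proof:* Given in Appendix E.

**Remark 4.** As $\rho\to\infty$, both bounds give the distance ratio $1-\tau+\mathcal O(\tau^2)$. They determine the optimal initial speed, but they do not match for large $\tau$.

For comparison, take equal effective steps, $F_i=\frac\mu2\|\cdot\|^2$ and $\mathbf A\mathbf x^1=\mathbf 0$. By (1) and (2), the distance ratio is at least $(1-\frac{2\mu}{N\rho})^K$, which tends to $e^{-\tau(N-2)/N}$. Algorithm 2 is thus $N/(N-2)$ times faster in the worst case.

**Remark 5.** Algorithm 2 also tolerates the delays of [1], which last at most one slot. It suffices to insert an idle slot after each active one, which doubles the slot count.

## VI. APPLICATIONS

### A. Relaxed Projections onto Subspaces

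Let $h_i$ be the indicator of an arbitrary subspace with orthogonal projection $\mathbf P_i$. Let the penalty tend to infinity in (2) with $\omega_{i,m}=\rho_ms_{i,m}$ fixed. The violation $\mathbf r^m=\mathbf A\mathbf x^m$ then follows
$$\mathbf r^{m+1}=\mathbf r^m-\sum_i\omega_{i,m}\mathbf P_i\mathbf r^m,\qquad \omega_{i,m}\ge0,\quad\sum_i\omega_{i,m}\le2. \tag{8}$$
This includes the block Kaczmarz method and alternating projections, in any order and with any relaxations in $[0,2]$. Here the bounds match over long horizons as well.

**Theorem 3.** Let $N\ge3$ and $0<\sigma\le N/2-\sqrt{N-1}$. Let $q$ be the larger root of $(N-1)q+1/q=N-2\sigma$, so that
$$q=1-\frac{2\sigma}{N-2}+\mathcal O(\sigma^2).$$

1. For each $K\ge1$ there are orthogonal projections with $\sum_i\mathbf P_i\succeq\sigma\mathbf I$, in a dimension exponential in $K$, and a unit vector $\mathbf r^1$, such that every sequence (8) has $\|\mathbf r^{K+1}\|\ge q^K$.
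2. Let $\sigma$ be sufficiently small in terms of $N$. For all orthogonal projections with $\sum_i\mathbf P_i\succeq\sigma\mathbf I$, the order of Algorithm 2 with relaxation $2/(1+2\sqrt\sigma)$ gives
$$\mathbb E\|\mathbf r^{K+1}\|^2\le\sigma^{-1/2}\exp\Big(-(1-o(1))\frac{4\sigma K}{N-2}\Big)\|\mathbf r^1\|^2 .$$
Here $o(1)$ depends only on $N$ and $\sigma$, and it vanishes as $\sigma\to0$.

*Proof:* Given in Appendix F.

The best worst-case rate per step is therefore asymptotic to $2\sigma/(N-2)$. For two subspaces it is of order $\sqrt\sigma$ [5].

### B. Block Successive Over-Relaxation

**Corollary 1.** For each $N\ge3$ there are positive definite systems with $N$ identity diagonal blocks and arbitrarily large condition number $\kappa$ with the following property. From a suitable initial point, block successive over-relaxation needs at least $\kappa/12$ block updates to halve the error in the energy norm. This holds for every order and all relaxation parameters in $[0,2]$.

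*Proof:* Take the system $\mathbf B^\top\mathbf B\mathbf z=\mathbf 0$ and start at $\mathbf B^{-1}\mathbf 1$. The largest eigenvalue lies in $[1,N]$, so Lemma 1 gives $n\le\kappa\le3M$. The vector $\mathbf y=\mathbf 1-\mathbf B\mathbf z$ starts at zero, and (3) gives $\|\mathbf y\|_1\le2K$ after $K$ updates. Hence the energy norm satisfies $\|\mathbf B\mathbf z\|\ge(M-2K)/\sqrt M$. Halving it requires $K\ge M/4\ge\kappa/12$. ∎

## VII. CONCLUSION

In markets of three or more agents, no stable schedule with nondecreasing penalties improves the exponent in the dimension-free $\mathcal O(1/K)$ rate of Asyn-PPG. Taking turns does gain the factor $N/(N-2)$. This factor is optimal for the initial speed at a large fixed penalty, and for the linear rate of relaxed projections with a small gap.

We have not decided whether the logarithm in Theorem 1 is needed for general nondecreasing penalties, or whether (6) is sharp for large $\tau$. Penalties that can decrease are not covered by Theorem 1.

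## APPENDIX

### A. Proof of Proposition 1

The proximal mapping is the projection onto $\mathbf a_i+\operatorname{range}\mathbf C_i$. One update therefore maps $\mathbf z_i$ to $(1-\mu\eta)\mathbf z_i-\eta\rho_m\mathbf C_i^\top\mathbf A\mathbf x^m$. Composing these maps gives (2).

Drop the index $m$, and let $\mathbf g_i$ be the bracket in (2). Expanding the quadratic gives
$$2\big(\Phi_\rho(\mathbf x^+)-\Phi_\rho(\mathbf x)\big)=\rho\Big\|\sum_is_i\mathbf C_i\mathbf g_i\Big\|^2-\sum_is_i(2-\mu s_i)\|\mathbf g_i\|^2. \tag{9}$$
Under (1), the Cauchy–Schwarz inequality gives
$$\Big\|\sum_is_i\mathbf C_i\mathbf g_i\Big\|^2\le\sum_i\frac{s_i}{2-\mu s_i}\cdot\sum_is_i(2-\mu s_i)\|\mathbf g_i\|^2,$$
so (9) is nonpositive.

If every $\mathbf C_i=\mathbf I$, then $(\mathbf g_i)$ takes all values as the state varies. Taking a single nonzero $\mathbf g_i$ shows that descent requires $0\le s_i\le2/(\mu+\rho)$. Taking $\mathbf g_i=\mathbf v/(2-\mu s_i)$ for a common $\mathbf v\ne\mathbf 0$ then gives the second condition in (1). ∎

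### B. Proof of Lemma 1

Let $b=N-1\ge2$. A child $w$ of $v$ has $n_w\le\lceil(n_v-1)/b\rceil$. Hence $n_w\le n_v/2$ and $n_w-1\le(n_v-1)/b$. There are thus at most $J$ levels, and a vertex at level $j$ satisfies
$$n_v\le\min\{n2^{-j},\ 1+nb^{-j}\}. \tag{10}$$
Summing the coordinates of $\mathbf y=\mathbf B\mathbf z$ over $T_v$ gives
$$z_v=\sum_{w\in T_v}y_w\quad(v\text{ a root}),\qquad z_v=\sqrt2\sum_{w\in T_v}y_w\quad(\text{otherwise}). \tag{11}$$

*Part 1.* By (11), the square matrix $\mathbf B$ is invertible and $\mathbf B^{-1}$ has nonnegative entries. The equation $\mathbf B^\top\boldsymbol\pi=\mathbf B^{-1}\mathbf 1$ says that $\pi_v=n$ at the roots and $\pi_v=\pi_{p(v)}+2n_v$ elsewhere. Summing (10) along a path gives $n\le\pi_v\le\Lambda_n$, because $1+2\sum_{j\ge1}b^{-j}=N/(N-2)$.

The matrix $(\mathbf B\mathbf B^\top)^{-1}$ is entrywise nonnegative with row sums $\pi_v$, so its eigenvalues are at most $\Lambda_n$. The matrices $\mathbf B^\top\mathbf B$ and $\mathbf B\mathbf B^\top$ have the same spectrum.

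*Part 2.* In one tree, level $j\ge1$ has at most $b^j$ vertices, and their subtrees together contain at least $n-b^j$ vertices. For $n\ge b^j$, the sum of $n_v^2$ over this level is therefore at least $(n-b^j)^2/b^j$. Since $\mathbf 1^\top\boldsymbol\pi=\|\mathbf B^{-1}\mathbf 1\|^2$, (11) gives
$$\liminf_{n\to\infty}\frac{\mathbf 1^\top\boldsymbol\pi}{Nn^2}\ge1+2\sum_{j\ge1}b^{-j}=\frac N{N-2}=\lim_{n\to\infty}\frac{\Lambda_n}n .$$

*Part 3.* By (11), $\|z_v\mathbf b_v\|_1\le2\sum_{w\in T_v}|y_w|$. Each $w$ lies in at most $J$ of the sets $T_v$.

*Part 4.* The reflection $\mathbf R_i=\mathbf I-2\mathbf P_i$ changes the sign of coordinate $o_i$. It also swaps coordinates $v$ and $p(v)$ for every other vertex $v$ of agent $i$. Thus it preserves $\|\cdot\|_1$. Moreover,
$$\mathbf I-\sum_i\omega_i\mathbf P_i=\Big(1-\frac{\bar\omega}2\Big)\mathbf I+\sum_i\frac{\omega_i}2\mathbf R_i. \tag{12}$$
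The $l_1$ operator norm of (12) is at most $|1-\bar\omega/2|+\bar\omega/2=\max\{1,\bar\omega-1\}$. Finally, $\mathbf P_i\mathbf 1=\mathbf e_{o_i}$, which gives (3). ∎

### C. Proof of Theorem 1

Put $\epsilon_m=\mu/\rho_m$. Call a slot $m\le K$ *early* if $\epsilon_m\ge2^{11}/n$, and *late* otherwise. The early slots precede the late ones. We prove (4) for every $n$ such that
$$n\ge2^{13}K,\qquad 4J\sum_{m\text{ late}}\epsilon_m\le1, \tag{13}$$
and we check (13) at the end.

*The instance.* Use Proposition 1 with $\mathbf C_i=\mathbf B_i$ and $\mathbf a_i=-\mathbf 1/N$, and start at $\mathbf z^1=\mathbf 0$. With $\mathbf y=\mathbf B\mathbf z$, we have $F=\frac\mu2\|\mathbf z\|^2$ and $\mathbf A\mathbf x=\mathbf y-\mathbf 1$.

The only feasible point is $\mathbf z^*=\mathbf B^{-1}\mathbf 1$. The optimality condition $\mu\mathbf z^*+\mathbf B^\top\boldsymbol\lambda^*=\mathbf 0$ gives $\boldsymbol\lambda^*=-\mu\boldsymbol\pi$. By Lemma 1,
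$$nM\le\|\mathbf z^*\|^2\le3nM,\qquad \mu n\sqrt M\le\|\boldsymbol\lambda^*\|\le3\mu n\sqrt M. \tag{14}$$
In particular, $\mu\|\mathbf x^1-\mathbf x^*\|=\mu\|\mathbf z^*\|\le\|\boldsymbol\lambda^*\|$.

*Early slots.* Let $W_m(\mathbf z)=\epsilon_m\|\mathbf z\|^2+\|\mathbf B\mathbf z-\mathbf 1\|^2$, which equals $2\Phi_{\rho_m}/\rho_m$. Proposition 1 and the monotonicity of the penalties give
$$W_m(\mathbf z^{m+1})\le W_m(\mathbf z^m)\le W_{m-1}(\mathbf z^m)\le\dots\le W_1(\mathbf 0)=M .$$
Since $\|\mathbf B^\top\mathbf 1\|=\sqrt N$, every slot satisfies
$$\epsilon_m\|\mathbf z^{m+1}\|^2+\|\mathbf y^{m+1}\|^2\le2\,\mathbf 1^\top\mathbf y^{m+1}\le2\sqrt N\|\mathbf z^{m+1}\|. \tag{15}$$
Maximizing over $\|\mathbf z^{m+1}\|$ gives $\|\mathbf y^{m+1}\|^2\le N/\epsilon_m$. For an early slot, it follows that
$$\|\mathbf y^{m+1}\|_1\le\sqrt{MN/\epsilon_m}\le M/45 .$$

*Late slots.* Put $\omega_i=\rho_ms_{i,m}$, so that $\sum_i\omega_i\le2$. By (2),
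$$\mathbf y^{m+1}=\mathbf y^m-\sum_i\omega_i\mathbf P_i(\mathbf y^m-\mathbf 1)-\epsilon_m\sum_i\omega_i\mathbf B_i\mathbf z_i^m .$$
Parts 3 and 4 of Lemma 1 give $\|\mathbf y^{m+1}\|_1\le(1+4J\epsilon_m)\|\mathbf y^m\|_1+2$. With (13), we obtain for all $m\le K+1$ that
$$\|\mathbf y^m\|_1\le e\,(M/45+2K)\le M/12. \tag{16}$$

*The errors.* Part 1 of Lemma 1 and (15) give
$$\|\mathbf z^m\|^2\le3n\|\mathbf y^m\|^2\le6n\|\mathbf y^m\|_1\le nM/2. \tag{17}$$
The bounds $\|\mathbf y\|_1\le M/12$ and $\|\mathbf z\|^2\le nM/2$ pass to convex combinations. Therefore
$$F(\mathbf x^*)-F(\mathbf x)\ge\frac{\mu nM}4,\qquad \|\mathbf A\mathbf x\|\ge\frac{\|\mathbf 1-\mathbf y\|_1}{\sqrt M}\ge\frac{11}{12}\sqrt M .$$
Together with (14), these give (4).

*Choice of $n$.* Let $k=\lceil\log_2(2K)\rceil$ and $n=2^{18}Kk$. Then $J\le18+2k\le20k$, so $4J\cdot K\cdot2^{11}/n\le1$ and (13) holds.

Now let $c_1m^p\le\rho_m\le c_2m^p$. If $p\le1$, a sufficiently large multiple $n$ of $K$ makes every slot early. If $p>1$, take $n=2^{13}K$. Late slots then have $c_2m^p>4\mu K$, so $\sum_{m\text{ late}}\epsilon_m=\mathcal O(K^{-(p-1)/p})$. Since $J=\mathcal O(\log K)$, (13) holds for all large $K$. The general choice of $n$ covers the finitely many other values of $K$. ∎

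### D. Proof of Lemma 2

Put $\mathbf w=\mathbf A\mathbf d$ and $\varphi_i=F_i(\mathbf x_i)-F_i(\mathbf u_i)+\langle\mathbf A\mathbf u,\mathbf d_i\rangle$. Since $\mathbf u_i$ minimizes $F_i+\langle\mathbf A\mathbf u,\cdot\rangle$, we have $\varphi_i\ge\frac\mu2\|\mathbf d_i\|^2$. Direct expansion gives
$$E=\sum_i\varphi_i+\tfrac12\|\mathbf w\|^2,\qquad G_i=\varphi_i+\langle\mathbf w,\mathbf d_i\rangle+\tfrac\mu2\|\mathbf d_i\|^2,\qquad \sum_iG_i=\Gamma. \tag{18}$$
Also,
$$c=\frac{N-2}4+\frac{NL}4+\frac{N\delta}2-\frac\mu2\ge\frac{N-2}4\ge\frac14 .$$
It follows that
$$|G_i|\le2E+\sqrt{2EX}\le\frac{\sqrt\delta}2X+\frac3{\sqrt\delta}E\le2\sqrt\delta\,U .$$

Suppose agent $j$ moves by $\boldsymbol\Delta=\mathbf x_j^+-\mathbf x_j$. The proximal step gives
$$-\boldsymbol\Delta/\eta-\nabla f_j(\mathbf x_j)-\mathbf A\mathbf x\in\partial h_j(\mathbf x_j^+).$$
Combine this with the smoothness and strong convexity of $f_j$. For every $\mathbf v$, we get the standard inequality
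$$F_j(\mathbf x_j^+)-F_j(\mathbf v)+\langle\mathbf A\mathbf x,\mathbf x_j^+-\mathbf v\rangle+\tfrac\mu2\|\mathbf v-\mathbf x_j\|^2\le\tfrac1\eta\langle\boldsymbol\Delta,\mathbf v-\mathbf x_j^+\rangle+\tfrac L2\|\boldsymbol\Delta\|^2. \tag{19}$$
For $\mathbf v=\mathbf x_j$, the left side equals $E^+-E-\frac12\|\boldsymbol\Delta\|^2$. Hence
$$E-E^+\ge\delta\|\boldsymbol\Delta\|^2. \tag{20}$$

Let $Y$ be the left side of (19) for $\mathbf v=\mathbf u_j$. We have $2\langle\boldsymbol\Delta,\mathbf d_j^+\rangle=X^+-X+\|\boldsymbol\Delta\|^2$ and $L\le1/\eta$, so
$$Y\le-\frac{X^+-X}{2\eta}. \tag{21}$$
The values of $G_j$ before and after the move are
$$G_j=Y+(E-E^+)+\tfrac12\|\boldsymbol\Delta\|^2,\qquad G_j^+=Y+\tfrac{1+\mu}2(X^+-X)+\tfrac12\|\boldsymbol\Delta\|^2 .$$
Using (20), (21) and $N-1+\frac N{2\delta}\le\frac N\delta$, we obtain
$$(N-1)G_j+G_j^+\le-c(X^+-X)+\frac N\delta(E-E^+).$$
This says that $V(\mathbf x^+,j)\le U-(N-1)G_j$. By (18), the average of the right side over $j\ne i$ is $U+G_i-\Gamma$. This proves (5). ∎

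### E. Proof of Theorem 2

Put $\epsilon=\mu/\rho$.

*Part 1.* Stability holds because one agent moves per slot and $(\mu+\rho)\eta\le2$. Dividing the objective by $\rho$ replaces $(\mu,L,\rho,\eta)$ by $(\epsilon,L/\rho,1,\rho\eta)$. Apply Lemma 2 to the rescaled problem with $\delta=\sqrt\epsilon$. Then $c\to(N-2)/4$ as $\rho\to\infty$.

Since $E\ge\frac\epsilon2X$, we have $\Gamma\ge\max\{\epsilon X,E\}$. Thus
$$V\le(1+2\sqrt\delta)\,\frac{c+N\delta}{\epsilon}\,\Gamma=(1+o(1))\frac{N-2}{4\epsilon}\,\Gamma .$$
By (5), the expectation of $V$ shrinks in each slot by the factor $1-(1-o(1))\frac{4\epsilon}{N-2}$. Also, $V\ge(1-2\sqrt\delta)cX$ at all times. Initially $V\le(1+2\sqrt\delta)c\mathcal D$, because $N/c\le12$. This proves (6).

*Part 2.* Take the largest $n$ with $\Lambda_n\le1/\epsilon$. Then $M=Nn=(1+o(1))(N-2)/\epsilon$. By Lemma 1, the matrix $(1+\epsilon)\mathbf B^\top\mathbf B-\epsilon\mathbf I$ is positive semidefinite. Let $\mathbf C$ be its square root, with columns partitioned like those of $\mathbf B$. Then
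$$\mathbf C_i^\top\mathbf C_i=\mathbf I,\qquad \mu\mathbf I+\rho\,\mathbf C^\top\mathbf C=(\mu+\rho)\mathbf B^\top\mathbf B. \tag{22}$$

Use Proposition 1 with these $\mathbf C_i$, with $\mathbf a_i=\mathbf 0$, and with $\mathbf z^1=\mathbf B^{-1}\mathbf 1$. Here $\mathbf x_\rho=\mathbf 0$ and $\|\mathbf x^m\|=\|\mathbf z^m\|$. Since $\Phi_\rho(\mathbf x^1)=(\mu+\rho)M/2$ and $\|\mathbf z^1\|^2\ge nM$, we have $\mathcal D=(1+\mathcal O(\sqrt\epsilon))\|\mathbf z^1\|^2$.

Put $\mathbf y^m=\mathbf 1-\mathbf B\mathbf z^m$ and $\omega_i=(\mu+\rho)s_{i,m}$. By (2) and (22),
$$\mathbf y^{m+1}=\mathbf y^m-\sum_i\omega_i\mathbf P_i(\mathbf y^m-\mathbf 1),\qquad\mathbf y^1=\mathbf 0 .$$
Stability gives $\sum_i\omega_i\le2(1+\epsilon)$, so (3) yields $\|\mathbf y^{K+1}\|_1\le2(1+\epsilon)Ke^{2\epsilon K}$. If at most one agent moves per slot, then $\sum_i\omega_i\le2$ and the bound is $2K$.

Finally, $\mathbf z^1=\mathbf B^\top\boldsymbol\pi$. Parts 1 and 2 of Lemma 1 give
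$$\frac{\|\mathbf z^{K+1}\|}{\|\mathbf z^1\|}\ge\frac{\langle\mathbf z^1,\mathbf z^{K+1}\rangle}{\|\mathbf z^1\|^2}=1-\frac{\boldsymbol\pi^\top\mathbf y^{K+1}}{\boldsymbol\pi^\top\mathbf 1}\ge1-(1+o(1))\frac{\|\mathbf y^{K+1}\|_1}M .$$
Since $2K/M=(1+o(1))\tau$ and $2\epsilon K=(N-2)\tau$, both forms of (7) follow. ∎

### F. Proof of Theorem 3

*Part 1.* Call a word over $\mathcal V$ *reduced* if no two adjacent letters are equal. Index the coordinates by the reduced words of length at most $K+1$, including the empty word $\emptyset$. Let $\bar q=\sqrt{1-q^2}$. Define $\mathbf R_i$ first by
$$\mathbf R_i\mathbf e_\emptyset=q\,\mathbf e_\emptyset+\bar q\,\mathbf e_i,\qquad \mathbf R_i\mathbf e_i=\bar q\,\mathbf e_\emptyset-q\,\mathbf e_i .$$
For each nonempty word $v$ that does not begin with $i$, let $\mathbf R_i$ swap $\mathbf e_v$ and $\mathbf e_{iv}$ if $|v|\le K$, and let $\mathbf R_i\mathbf e_v=-\mathbf e_v$ if $|v|=K+1$. Each $\mathbf R_i$ is symmetric with $\mathbf R_i^2=\mathbf I$. Hence $\mathbf P_i=(\mathbf I-\mathbf R_i)/2$ is an orthogonal projection.

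We first check the gap. Let $\mathbf S=\sum_i\mathbf R_i$, $\gamma=1/((N-1)q)$ and $\vartheta=N-2\sigma$. Then $\vartheta=1/\gamma+(N-1)\gamma$. Define a positive vector $\boldsymbol\xi$ by $\xi_\emptyset=N/((N-1)\bar q)$ and $\xi_v=\gamma^{|v|}$ for $v\ne\emptyset$. We compute
$$\frac{(\mathbf S\boldsymbol\xi)_v}{\xi_v}=\begin{cases}Nq+\bar q^2/q=\vartheta,&v=\emptyset,\\ (\bar q\xi_\emptyset-q\gamma)/\gamma+(N-1)\gamma=\vartheta,&|v|=1,\\ 1/\gamma+(N-1)\gamma=\vartheta,&2\le|v|\le K,\\ 1/\gamma-(N-1)\le\vartheta,&|v|=K+1.\end{cases}$$
The matrix $\mathbf S+N\mathbf I$ is entrywise nonnegative, so its spectral radius is at most $\vartheta+N$. Hence $\sum_i\mathbf P_i=(N\mathbf I-\mathbf S)/2\succeq\sigma\mathbf I$.

Next, let $i_k\cdots i_1$ be a reduced word with $k\le K$. Induction on $k$ gives
$$\mathbf R_{i_k}\cdots\mathbf R_{i_1}\mathbf e_\emptyset=q^k\mathbf e_\emptyset+\bar q\sum_{l=1}^kq^{l-1}\mathbf e_{i_k\cdots i_l}.$$
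Any product of at most $K$ reflections reduces to such a word by canceling equal neighbors. Its $(\emptyset,\emptyset)$ entry is therefore at least $q^K$. By the identity (12), $K$ steps of (8) form a convex combination of these products. With $\mathbf r^1=\mathbf e_\emptyset$, we get $\|\mathbf r^{K+1}\|\ge q^K$.

*Part 2.* Apply Lemma 2 with $f_i=0$, with $h_i$ the indicator of $\operatorname{range}\mathbf P_i$, and with $\delta=\sqrt\sigma$. Put $\mathbf Q=\sum_i\mathbf P_i$ and start at $\mathbf x_i^1=\mathbf P_i\mathbf Q^{-1}\mathbf r^1$. Then $\mathbf r=\mathbf A\mathbf x$ follows (8) with the stated order and relaxation.

For every minimizer $\mathbf u$, we have $E=\frac12\|\mathbf r\|^2$ and $\Gamma=\|\mathbf r\|^2$. Let $\bar V$ be the infimum of $V$ over all minimizers $\mathbf u$. Since $\Gamma$ does not depend on $\mathbf u$, (5) gives
$$\mathbb E\,\bar V^+\le\bar V-\|\mathbf r\|^2 .$$
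The minimizer $\mathbf u_i=\mathbf x_i-\mathbf P_i\mathbf Q^{-1}\mathbf r$ has $X=\mathbf r^\top\mathbf Q^{-1}\mathbf r\le\|\mathbf r\|^2/\sigma$. Therefore
$$(1-o(1))\frac N{2\sqrt\sigma}\|\mathbf r\|^2\le\bar V\le(1+o(1))\frac{N-2}{4\sigma}\|\mathbf r\|^2 .$$
The expectation of $\bar V$ thus shrinks in each step by the factor $1-(1-o(1))\frac{4\sigma}{N-2}$. For small $\sigma$, the ratio of the two constants above is at most $\sigma^{-1/2}$. This proves the claim. ∎
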